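# The Regularity and Rigidity of Convex Composite Multiclass Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterise the (strong) convexity of proper composite losses without assuming that the loss or the link is differentiable, or even continuous. We solve the resulting criterion for the identity link, and for typical losses on three or more classes, whose only locally convexifying links are affine projections of the loss vector. We also show that the criterion often has no global solution. In particular, the power score of order $\alpha>1$ can be made convex for every number of classes exactly when $\alpha\le 2$.

## 1. Introduction

A *proper loss* scores a probability vector, and a *link* chooses the coordinates in which that vector is optimised. Reid, Williamson & Sun (2012, Theorem 5) gave a differential inequality that tests whether a smooth loss and a smooth link combine into a strongly convex *composite loss*. The test does not say which links pass it, whether nonsmooth links offer more freedom, or whether any link onto a convex set works at all. In this paper we remove the smoothness assumptions and then address these questions. The answers for three or more classes differ from those for two.

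### 1.1. Previous Work

Convex binary composite losses were characterised by Reid & Williamson (2010), building on Buja et al. (2005). The multiclass criterion of Reid et al. (2012) reappears in Williamson et al. (2016), and Kamalaruban et al. (2015) gave its analogue for exp-concavity. These criteria involve three derivatives of the Bayes risk and two of the link. For the identity link the question is that of convexity of a Bregman divergence in its second argument, for which Bauschke & Borwein (2001) gave a third-derivative test. In the binary case, Okoroafor (2026, Lemma 6.4) derived monotonicity properties of the weight function of a convex Lipschitz proper loss without further smoothness.

The usual recipe for convexity is the canonical link (Reid et al., 2012; Lam et al., 2023). Fenchel–Young losses (Blondel et al., 2020) extend the canonical composite loss to a whole vector space, but in general they take values that the proper loss does not, so they are not reparametrisations of it.

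Our rigidity proof borrows its plan from convex geometry. Simplicial polytopes of dimension at least three are Minkowski indecomposable (Shephard, 1963), and a category argument passes this property to typical convex bodies (see Schneider, 2014).

### 1.2. Key Contribution and Significance

We extend the criterion of Reid et al. (2012) to all proper losses and all links (Theorem 2). For a strictly proper loss, convexity itself forces the link to differ from the canonical link by a $C^1$ diffeomorphism (Proposition 1). The criterion is elementary. Most of the work lies in solving it.

- **The identity link.** The criterion is equivalent to a two-point comparison between Hessians of the Bayes risk (Theorem 4). Reid et al. (2012, §4.2) obtained a necessary condition of this kind for two classes and asked about more classes.
- **Typical losses.** For $n\ge3$ classes and a loss that is typical in the sense of Baire, we list every link that makes the loss convex on an open part of the simplex. Up to affine changes of coordinates these links are indexed by one probability vector, and none gives strong convexity (Theorem 6).
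- **Losses with no solution.** Power scores of every order greater than $2$ have no convexifying link once $n$ is large (Theorem 7). For each $n\ge3$, the continuous proper losses that have one are nowhere dense (Theorem 8).

The last two results limit the principle, stated by Reid et al. (2012), that a suitable link makes any proper loss convex. The canonical link does so locally, but its range need not be convex, and there may be no other link that repairs this.

## 2. Formal Setup

Let $n\ge2$, $\tilde n:=n-1$ and $[n]:=\{1,\dots,n\}$. The probability simplex is $\Delta^n$, with vertices $e_i$ and relative interior $\mathring\Delta^n$. For $p\in\Delta^n$ we write $\tilde p:=(p_1,\dots,p_{\tilde n})'$, so that $\tilde e_n=0$, and $\tilde\Delta^n:=\{\tilde p:p\in\Delta^n\}$. A prime denotes transposition, $\mathbb 1$ is the all-ones vector, and inequalities between vectors are coordinatewise. We use $\mathsf D$ for the Jacobian, $\mathsf H$ for the Hessian and $\preccurlyeq$ for the semidefinite order.

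### 2.1. Losses

A *loss* is a map $\lambda$ from $\Delta^n$ or $\mathring\Delta^n$ to $\mathbb R^n$. Its *regret* is
$$B(p,q):=p'(\lambda(q)-\lambda(p)).$$
It is *proper* if $B\ge0$, and *strictly proper* if $B(p,q)>0$ whenever $p\ne q$.

Let $J$ be the $\tilde n\times n$ matrix with $(Jx)_i=x_n-x_i$. For all $x\in\mathbb R^n$, $p\in\Delta^n$ and $i\in[n]$,
$$x_i=p'x-(\tilde e_i-\tilde p)'Jx. \tag{1}$$
Write $f(\tilde p):=-p'\lambda(p)$ for the negative Bayes risk and $\theta:=J\lambda$ for the *canonical link*. Then (1) gives
$$\lambda_i(p)=-f(\tilde p)-(\tilde e_i-\tilde p)'\theta(p), \tag{2}$$
and hence $B(p,q)=f(\tilde p)-f(\tilde q)-(\tilde p-\tilde q)'\theta(q)$. Thus $\lambda$ is proper exactly when $f$ is convex and $\theta$ selects subgradients of $f$ (Savage, 1971). In that case $\theta=\nabla f$ at interior points where $\theta$ is continuous, and strict properness makes $\theta$ injective. Conversely, every differentiable convex $f$ defines a proper loss through (2).

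Let $U$ be a nonempty relatively open subset of $\Delta^n$ on which $\lambda$ is defined, and let $\mathring U:=U\cap\mathring\Delta^n$. A *link on $U$* is any bijection $\psi$ from $U$ onto a convex set $\mathscr V\subseteq\mathbb R^d$. By passing to its affine hull we assume that $\mathscr V$ has nonempty interior. The *composite loss* is $\ell:=\lambda\circ\psi^{-1}$, and we put
$$\Theta:=J\ell=\theta\circ\psi^{-1}.$$
We call $\ell$ *strongly convex with modulus* $c\ge0$ if each $\ell_i-\frac c2\|\cdot\|^2$ is convex. If this holds with $c=0$, we say that $\psi$ *convexifies* $\lambda$.

### 2.2. Convex Analysis

We use four standard facts. The first three are from Rockafellar (1970).

**(F1)** Let $\ell_1,\dots,\ell_n$ be finite and convex on a convex set $\mathscr V$, and $+\infty$ elsewhere. If $p\in\mathring\Delta^n$ and $v$ minimises $p'\ell$, there are $g_i\in\partial\ell_i(v)$ with $\sum_ip_ig_i=0$ (Theorem 23.8).

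**(F2)** A finite convex function on an open convex set is locally Lipschitz. If it is differentiable, it is $C^1$ (Theorem 10.4, Corollary 25.5.1).

**(F3)** Let finite convex functions $g_k$ converge pointwise to a differentiable $f$ on an open convex set $O$. If $x_k\to x\in O$ and $\vartheta_k\in\partial g_k(x_k)$, then $\vartheta_k\to\nabla f(x)$ (Theorem 24.5). In particular, if the $g_k$ are differentiable, their gradients converge uniformly on compact sets.

**(F4)** A continuous injection from a nonempty open subset of $\mathbb R^d$ into $\mathbb R^{\tilde n}$ exists only if $d\le\tilde n$, and it is an open map if $d=\tilde n$ (Brouwer's invariance of domain).

## 3. Derivatives of Convex Composite Losses

We begin by showing that the first derivatives of a convex composite loss come for free.

Let $\lambda$ be proper and let $\ell$ be strongly convex with modulus $c\ge0$. Fix $p\in\mathring U$ and $v=\psi(p)$. Since $v$ minimises $p'\ell$, (F1) gives an $n\times d$ matrix $G$ whose rows $g_i'$ are subgradients of the $\ell_i$ at $v$ and which satisfies $p'G=0$. With $\kappa(p):=JG$, identity (1) shows that
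$$g_i'=-(\tilde e_i-\tilde p)'\kappa(p). \tag{3}$$
For $u=\psi(q)$, define the *remainder* $r:=\ell(u)-\ell(v)-G(u-v)$. The subgradient inequality and $p'G=0$ give
$$r\ge\tfrac c2\|u-v\|^2\,\mathbb 1,\qquad p'r=B(p,q). \tag{4}$$
Consequently
$$0\le p_ir_i\le B(p,q)+B(q,p)=(p-q)'(\ell(u)-\ell(v)). \tag{5}$$
If $v$ is interior to $\mathscr V$ and $\psi^{-1}$ is continuous at $v$, then the right side is $o(\|u-v\|)$ by (F2). In that case $\ell$ is differentiable at $v$ and $\mathsf D\ell(v)=G$.

We now show that both conditions hold automatically when $\lambda$ is strictly proper. First observe that
$$\text{if } w\in\mathscr V \text{ minimises } q'\ell \text{ for some } q\in\Delta^n,\text{ then } q=\psi^{-1}(w). \tag{6}$$
Indeed, $w$ then minimises $q_t'\ell$ for $q_t:=(1-t)\psi^{-1}(w)+tq$. For small $t>0$ we have $q_t\in U$, so strict properness gives $q_t=\psi^{-1}(w)$.

Suppose $w_k\to w\in\operatorname{int}\mathscr V$, and let $q$ be a limit point of $\psi^{-1}(w_k)$. By continuity of $\ell$ at $w$, the point $w$ minimises $q'\ell$. By (6) and compactness of $\Delta^n$, the map $\psi^{-1}$ is therefore continuous on $\operatorname{int}\mathscr V$. Hence $d\le\tilde n$ by (F4).

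Next suppose that $y\in\mathbb R^n$ satisfies $y'G(u-v)\ge0$ for all $u\in\mathscr V$. For small $t>0$ the vector $p+ty$ is positive, so
$$(p+ty)'(\ell(u)-\ell(v))\ge(p+ty)'G(u-v)\ge0 .$$
By (6), $y$ is a multiple of $p$. This has two consequences.

- The left kernel of $G$ is spanned by $p$. Thus $G$ has rank $\tilde n$, so $d=\tilde n$, and $\kappa(p)$ is invertible by (3).
- The point $v$ is interior to $\mathscr V$. Otherwise a nonzero inward normal at $v$ could be written as $G'y$, and this $y$ would not be a multiple of $p$.

By (F4), $\psi^{-1}$ is an open map from $\operatorname{int}\mathscr V$ into the affine hull of $\Delta^n$, so it sends $\operatorname{int}\mathscr V$ into $\mathring U$. Combining these facts with (F2), the injectivity of $\theta$ and the inverse function theorem proves the following.

**Proposition 1** *Suppose a link $\psi:U\to\mathscr V$ convexifies a strictly proper loss. Then $\mathscr V$ has dimension $\tilde n$, and $\psi$ restricts to a homeomorphism from $\mathring U$ onto $\operatorname{int}\mathscr V$. On $\operatorname{int}\mathscr V$ the composite loss is $C^1$, and $\Theta$ is a $C^1$ diffeomorphism onto the open set $\theta(\mathring U)$, with $\mathsf D\Theta(\psi(p))=\kappa(p)$.*

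## 4. Convexity

Let $U\subseteq\mathring\Delta^n$. Applying (1) to the remainder gives $r_i=B(p,q)-(\tilde e_i-\tilde p)'Jr$, where
$$Jr=\theta(q)-\theta(p)-\kappa(p)(\psi(q)-\psi(p)).$$
This turns the inequality in (4) into (7) below.

Conversely, given any matrix $\kappa(p)$, define $G$ by (3). Then $p'G=0$ and $JG=\kappa(p)$, so (7) gives back the inequality in (4). That inequality says that $\ell_i-\frac c2\|\cdot\|^2$ has a supporting affine function at $\psi(p)$. A function with such a support at every point of a convex set is convex. We have proved the following characterisation.

**Theorem 2** *Let $\lambda$ be any proper loss, $\psi$ any link on an open set $U\subseteq\mathring\Delta^n$, and $c\ge0$. Then $\lambda\circ\psi^{-1}$ is strongly convex with modulus $c$ if and only if for every $p\in U$ there is a matrix $\kappa(p)$ such that, for all $q\in U$ and $i\in[n]$,*
$$(\tilde e_i-\tilde p)'\big[\theta(q)-\theta(p)-\kappa(p)(\psi(q)-\psi(p))\big]\le B(p,q)-\tfrac c2\|\psi(q)-\psi(p)\|^2. \tag{7}$$
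*If this holds and $\lambda$ is strictly proper, then $\kappa(p)$ is unique, invertible and continuous in $p$.*

In words, the canonical link must be an affine function of $\psi$ up to an error that the regret can absorb. If $\lambda$ and $\psi$ are continuous on the closed simplex, strong convexity extends to the boundary by continuity.

### 4.1. Implications for Smooth Losses

Wherever $\ell$ is differentiable in $\operatorname{int}\mathscr V$, properness gives $p'\mathsf D\ell=0$. So (3) holds for $G=\mathsf D\ell$ and $\kappa=\mathsf D\Theta$, whether or not $\ell$ is convex. Regard $p$ as a function of $v$. Where $p$ and $\kappa$ are differentiable, differentiating (3) shows that $\mathsf H\ell_i(v)\succcurlyeq cI$ is equivalent to
$$\sum_{j\in[\tilde n]}(\tilde e_i-\tilde p)_j\,\mathsf H\Theta_j(v)\preccurlyeq\kappa(p)'\,\mathsf D\tilde p(v)-cI. \tag{8}$$
This is the criterion of Reid et al. (2012, Theorem 5), which is therefore the smooth case of Theorem 2.

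Now suppose only that $f$ is $C^2$ with positive definite Hessian, so that $\theta$ is a $C^1$ diffeomorphism. If $\psi$ convexifies $\lambda$, then $p=\theta^{-1}\circ\Theta$ is $C^1$ by Proposition 1. Hence (5) gives $0\le r_i\le C\|u-v\|^2$ locally uniformly. Writing the remainder as $r(u,v)$, we have
$$(\mathsf D\ell_i(u)-\mathsf D\ell_i(v))h=r_i(u+h,v)-r_i(u,v)-r_i(u+h,u)\le4C\|u-v\|^2$$
whenever $\|h\|=\|u-v\|$. So $\mathsf D\ell$ and $\mathsf D\Theta$ are locally Lipschitz.

Conversely, if $\mathsf D\Theta$ is locally Lipschitz on an open $\mathscr V$, then so is $\mathsf D\ell$, by (3). Mollification shows that a function with locally Lipschitz gradient is strongly convex with modulus $c$ exactly when its Hessian dominates $cI$ almost everywhere. This gives a test that covers every link.

**Corollary 3** *Let $f$ be $C^2$ with positive definite Hessian. A link on an open set $U\subseteq\mathring\Delta^n$ gives strong convexity with modulus $c$ if and only if $\mathscr V$ is open in $\mathbb R^{\tilde n}$, the map $\Theta$ has a locally Lipschitz derivative, and (8) holds for all $i$ and almost all $v$.*

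### 4.2. Implications for the Identity Link

Let $\psi(p)=\tilde p$ on $\mathring\Delta^n$. Reid et al. (2012) integrated (8) for $n=2$ using a logarithmic derivative. They noted that the matrix version of that step needs a commutativity assumption. We avoid the difficulty by integrating along rays from the vertices.

If a proper loss $\lambda$ is convex, then it is $C^1$ by (5) and (F2), because the inverse link is continuous. Hence $f$ is $C^2$, and we may assume this in what follows. Put $A(p):=\mathsf Hf(\tilde p)-cI$.

Fix $i$, and for $t\in(0,1]$ let $p^t:=e_i+t(p-e_i)$. By (2), $\frac{d}{dt}\big[f(\tilde p^{\,t})/t\big]=\lambda_i(p^t)/t^2$, so
$$f(\tilde p)-\frac{f(\tilde p^{\,t})}{t}=\int_t^1\frac{\lambda_i(p^s)}{s^2}\,ds. \tag{9}$$
If $\lambda_i$ is strongly convex with modulus $c$, then so is the integrand, as a function of $\tilde p$. The Hessian of the left side then dominates $(1-t)cI$, which says that
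$$tA(p^t)\preccurlyeq A(p)\quad\text{for all }p\in\mathring\Delta^n,\ t\in(0,1]. \tag{10}$$
Conversely, suppose (10) holds. Dividing (9) by $1-t$ and letting $t\uparrow1$ exhibits $\lambda_i$ as a pointwise limit of strongly convex functions with modulus $c$.

For $x\in(0,\infty)^n$ put $\hat A(x):=A(x/\mathbb 1'x)/\mathbb 1'x$. Then $\hat A(p+se_i)=tA(p^t)$ with $t=1/(1+s)$. So (10) holds for all $i$ exactly when $\hat A$ is nonincreasing in every coordinate. By homogeneity, this means that $A(q)\preccurlyeq mA(p)$ whenever $mq\ge p$.

It suffices to check the least such $m$. Indeed, applying that case to $(p,q)$ and to $(q,p)$, for any $q\ne p$, gives $A(p)\preccurlyeq m_0A(p)$ with $m_0>1$. Hence $A(p)\succcurlyeq0$, and larger values of $m$ follow.

**Theorem 4** *A proper loss on $\mathring\Delta^n$ is strongly convex with modulus $c$ under the identity link if and only if $f$ is $C^2$ and*
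$$\mathsf Hf(\tilde q)-cI\preccurlyeq\Big(\max_{i\in[n]}\frac{p_i}{q_i}\Big)\big(\mathsf Hf(\tilde p)-cI\big)\quad\text{for all }p,q\in\mathring\Delta^n.$$

For $n=2$, taking $p$ or $q$ to be uniform gives the necessary condition of Reid et al. (2012, Proposition 7).

## 5. Designing Links

We now fix the loss and treat the link as the unknown. Let $\mathscr P$ be the set of continuous proper losses on $\Delta^n$. It is complete in the uniform norm.

For each $m$, the condition that $B(p,q)>0$ whenever $\|p-q\|\ge1/m$ defines an open subset of $\mathscr P$. Adding a small multiple of square loss shows that this subset is dense. So the strictly proper losses form a dense $G_\delta$ in $\mathscr P$.

### 5.1. Oblique Links

Let $\lambda\in\mathscr P$ be strictly proper. Call a link on an open set $U\subseteq\mathring\Delta^n$ *oblique* if
$$\psi=P\lambda+b,$$
where $P$ is an $\tilde n\times n$ matrix whose kernel is spanned by some $z\in\Delta^n$. The vector $z$ determines $\psi$ up to an invertible affine map, and uniform $z$ gives the canonical link. Call $\lambda$ *rigid* if every convexifying link, on every open $U\subseteq\mathring\Delta^n$, is oblique.

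Every such map $P\lambda+b$ is injective on $\mathring\Delta^n$. Indeed, if $\lambda(q)-\lambda(p)=tz$, then $B(p,q)=tp'z$ and $B(q,p)=-tq'z$ cannot both be positive. By (F4) the map is open, so it restricts to a link near every point.

Oblique links convexify. For $v=tu+(1-t)w$, the vector $x:=t\ell(u)+(1-t)\ell(w)-\ell(v)$ lies in the kernel of $P$. It also satisfies $p'x\ge0$ for $p=\psi^{-1}(v)$. So $x$ is a nonnegative multiple of $z$.

We will also need that
$$1,\lambda_1,\dots,\lambda_n\text{ are linearly independent on every nonempty open subset of }\mathring\Delta^n. \tag{11}$$
Suppose instead that $y'\lambda$ is constant on such a set, with $y\ne0$. Choose $p$ in the set not parallel to $y$, and let $q$ be the normalisation of $p+ty$ for small $t>0$. Then $q\ne p$ and $-B(q,p)$ is a positive multiple of $B(p,q)$, which is impossible.

Finally, suppose that some link gives a modulus $c>0$. By (4) and Proposition 1, there are an open ball $\mathscr W\subseteq\theta(\mathring\Delta^n)$ and $c_0>0$ such that $B(p,q)\ge c_0\|\theta(q)-\theta(p)\|^2$ whenever $\theta(p),\theta(q)\in\mathscr W$. Let $\eta:\mathscr W\to\mathbb R^{\tilde n}$ be nonzero, $C^2$ and compactly supported. For small $t>0$, the map $\Theta_t:=\mathrm{id}+t\eta$ is a diffeomorphism of $\mathscr W$ with $\|\Theta_t(u)-\Theta_t(v)\|\ge\frac12\|u-v\|$.

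Test the link $\Theta_t^{-1}\circ\theta$ in (7), with $\kappa=\mathsf D\Theta_t$. The left side is $O(t)\|u-v\|^2$, while $B(p,q)\ge\frac{c_0}4\|u-v\|^2$. So this link convexifies $\lambda$ for small $t$. It agrees with $\theta$ on a nonempty open set but not everywhere, so by (11) it is not oblique. We summarise these observations.

**Proposition 5** *Let $\lambda\in\mathscr P$ be strictly proper. Oblique links exist near every point of $\mathring\Delta^n$ for every $z\in\Delta^n$, and they all convexify $\lambda$. If $\lambda$ is rigid, no link on any open subset of $\mathring\Delta^n$ gives a positive modulus.*

No binary loss is rigid. For $n=2$, (2) gives $d\lambda_1=-p_2\,d\theta$ and $d\lambda_2=p_1\,d\theta$, so an oblique link has $d\psi/d\theta$ affine in $p$. The link of Kamalaruban et al. (2015), given by $d\psi=p_1p_2\,d\theta$, is therefore not oblique. Yet its partial losses have the increasing slopes $-1/p_1$ and $1/p_2$.

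### 5.2. Rigidity of Typical Losses

With three or more classes the situation is reversed.

**Theorem 6** *For $n\ge3$, the rigid losses contain a dense $G_\delta$ subset of $\mathscr P$. For each such loss, a link on an open subset of $\mathring\Delta^n$ satisfies the criterion of Theorem 2 if and only if it is oblique and $c=0$.*

The second sentence follows from Proposition 5. We prove the first in four steps.

*Step 1: witnesses to non-rigidity.* Let $\mathbb B$ be the closed unit ball of $\mathbb R^{\tilde n}$. For integers $m\ge n$ let $K_m:=\{\tilde p:p_i\ge1/m\text{ for all }i\in[n]\}$. An *$m$-witness* for a continuous convex function $f$ on $\tilde\Delta^n$ is a map $\ell:\mathbb B\to\mathbb R^n$ with convex coordinates such that, with $\Theta=J\ell$:

(a) $\|u-v\|/m\le\|\Theta(u)-\Theta(v)\|\le m\|u-v\|$ for all $u,v$;

(b) for each $v$ there is $\tilde p\in K_m$ with $\Theta(v)\in\partial f(\tilde p)$ and $\ell_n(v)=\tilde p'\Theta(v)-f(\tilde p)$;

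(c) $\max_{\|v\|\le1/2}\|v-P\ell(v)-b\|\ge1/m$ for all matrices $P$ and vectors $b$.

Having an $m$-witness is preserved under uniform limits on $\tilde\Delta^n$. Along a convergent sequence the subgradients over $K_m$ are uniformly bounded. Moreover $\ell_n=f^*\circ\Theta$, where the conjugate $f^*$ is $1$-Lipschitz. So the witnesses are bounded and equi-Lipschitz, a subsequence converges uniformly, and convexity and (a)–(c) pass to the limit.

The set $E_m$ of losses in $\mathscr P$ whose $f$ has an $m$-witness is therefore closed. In Steps 2 and 3 we suppose that $E_m$ has an interior point and derive a contradiction.

*Step 2: passing to a polyhedral function.* Let $f_0$ be the negative Bayes risk of an interior point of $E_m$, and let $o$ be the centre of $\tilde\Delta^n$. For $t\in(0,1)$, the function
$$f(x):=f_0(o+t(x-o))+(1-t)\|x\|^2$$
is continuous and strictly convex on a simplex $\Sigma$ whose interior contains $\tilde\Delta^n$. It is differentiable on $\operatorname{int}\Sigma$. Fix $t$ so close to $1$ that its loss is still interior to $E_m$.

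Choose an open convex set $O\supset\tilde\Delta^n$ with closure in $\operatorname{int}\Sigma$. By (F3) and (2), there is $\delta>0$ such that every differentiable convex $g$ on $O$ with $\sup_O|g-f|<\delta$ has an $m$-witness. By mollification and Step 1, so does every continuous convex $g$ on $\Sigma$ with $\sup_\Sigma|g-f|<\delta$.

Triangulate $\Sigma$ with mesh at most $\epsilon$ and vertices $x_j$. Choose heights $y_j$ within $\epsilon$ of $f(x_j)$, and let $g$ be the largest convex function on $\Sigma$ with $g(x_j)\le y_j$ for all $j$. It is polyhedral and lies between $f-\epsilon$ and the piecewise affine interpolant of the heights. So $g\to f$ uniformly as $\epsilon\to0$. Its conjugate is
$$F=\max_ja_j,\qquad a_j(\vartheta):=x_j'\vartheta-y_j.$$
The *cells* $C_j:=\{a_j=F\}$ satisfy $C_j\subseteq\partial g(x_j)$.

If several $a_j$ agree at a point, then any affine dependence among their slopes $x_j$ is also satisfied by their heights. We choose the heights outside finitely many hyperplanes, one for each affinely dependent set of vertices. Then *cells with a common point have affinely independent slopes*. At such a point, the differences between the maximal $a_j$ can be perturbed independently. Hence every nonempty cell has interior points, and two distinct cells that meet share a relatively open piece of the hyperplane $\{a_j=a_k\}$.

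For small $\epsilon$ we also have the following:
$$\text{if }C_j\text{ meets }\partial g(K_m),\text{ then }x_j\in\operatorname{int}\tilde\Delta^n\text{ and }\operatorname{diam}C_j<\tfrac1{4m}. \tag{12}$$
Otherwise take violating cells along a sequence $\epsilon\to0$, with $\vartheta\in C_j\cap\partial g(\tilde p)$, $\tilde p\to\tilde p_0\in K_m$ and $x_j\to x_0\in\Sigma$. By (F3), $\vartheta\to\nabla f(\tilde p_0)$. By uniform convergence this vector is also a subgradient of $f$ at $x_0$, so $x_0=\tilde p_0$ by strict convexity. Then $x_j$ is eventually interior to $\tilde\Delta^n$, and $C_j\subseteq\partial g(x_j)$ shrinks to a point by (F3). This proves (12).

*Step 3: the polyhedral function has no witness.* Fix $\epsilon$ so small that (12) holds and $g$ has an $m$-witness $\ell$. By (b), $\ell_n=F\circ\Theta$ and $\Theta(\mathbb B)\subseteq\partial g(K_m)$.

Let $Q:=\Theta(\frac12\mathbb B)$. By (a) and (F4), $\Theta(\operatorname{int}\mathbb B)$ is open and its boundary is at distance at least $1/(2m)$ from $Q$. Let $\mathcal I$ index the cells that meet $Q$, and let $\mathcal I^+$ index the cells that meet one of those. Applying (12) first to $\mathcal I$ and then to $\mathcal I^+$ shows that all these cells lie in $\Theta(\operatorname{int}\mathbb B)$ and have slopes in $\operatorname{int}\tilde\Delta^n$.

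Let $j\in\mathcal I^+$ and take $p\in\mathring\Delta^n$ with $\tilde p=x_j$. Then
$$p'\ell(v)=F(\Theta(v))-x_j'\Theta(v)\ge-y_j,$$
with equality exactly on $\Theta^{-1}(C_j)$. This set of minimisers is convex. On it, a positive combination of the convex functions $\ell_i$ is constant, so each of them is affine there. Thus $\Theta^{-1}$ agrees on $C_j$ with an affine map $\phi_j$.

Suppose two distinct cells with $j,k\in\mathcal I^+$ meet. Then $\phi_j-\phi_k$ vanishes on the hyperplane $\{a_j=a_k\}$, so
$$\phi_j-\phi_k=(a_j-a_k)\,\omega_{jk} \tag{13}$$
for some $\omega_{jk}=\omega_{kj}\in\mathbb R^{\tilde n}$. If three such cells $j,k,l$ share a point, adding the three identities (13) gives
$$(a_j-a_k)(\omega_{jk}-\omega_{jl})+(a_k-a_l)(\omega_{kl}-\omega_{jl})=0.$$
The slopes are affinely independent, so $\omega_{jk}=\omega_{kl}=\omega_{jl}$.

Now let $j\in\mathcal I$. Each boundary point of $C_j$ lies in another cell $C_k$, with $k\in\mathcal I^+$, and we have just shown that $\omega_{jk}$ does not depend on which such cell is chosen. As there are finitely many cells and they are closed, this vector is locally constant along the boundary of $C_j$. That boundary is connected, because $C_j$ is a convex body of dimension $\tilde n\ge2$. So the vector has a single value $\omega_j$.

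If two distinct cells with $j,k\in\mathcal I$ meet, they meet on their boundaries. Hence $\omega_j=\omega_k$, and $\phi_j-a_j\omega_j=\phi_k-a_k\omega_k$ by (13). Since $Q$ is connected, any two of these cells are joined by a chain of such intersections. There are therefore one vector $\omega$ and one affine map $\phi$ with $\Theta^{-1}=F\omega+\phi$ on $Q$. That is,
$$v=\ell_n(v)\,\omega+\phi(J\ell(v))\quad\text{for }\|v\|\le\tfrac12,$$
which contradicts (c). So every $E_m$ is nowhere dense.

*Step 4: conclusion.* By Baire's theorem, the strictly proper losses outside $\bigcup_mE_m$ form a dense $G_\delta$. Let $\lambda$ be one of them, and let $\psi$ convexify it on an open $U\subseteq\mathring\Delta^n$.

By Proposition 1, $\mathscr V$ is open and $\Theta$ is a $C^1$ diffeomorphism. For $v_0\in\mathscr V$ and small $\rho>0$, the map $v\mapsto\ell(v_0+\rho v)$ therefore satisfies (a) and (b) for all large $m$. So it violates (c) for all large $m$. The maps $P\ell+b$ form a finite-dimensional space, which is closed under uniform limits. Hence $v=P\ell(v)+b$ near $v_0$ for some $P$ and $b$. By (11), the pair $(P,b)$ is locally constant in $v_0$, and so it is constant on $\mathscr V$.

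Differentiation gives $P\,\mathsf D\ell=I$. Thus $P$ has rank $\tilde n$ and annihilates every remainder $r$. For $u\ne v$, (4) shows that $r\ge0$ and $r\ne0$. The kernel of $P$ is therefore spanned by $r/\mathbb 1'r\in\Delta^n$, so $\psi$ is oblique. ∎

### 5.3. Power Scores

The links of Proposition 5 are local. To study global existence we allow even more freedom than before. Call $\lambda\in\mathscr P$ *convexifiable* if there are a convex set $\mathscr V\subseteq\mathbb R^d$ and a map $\pi:\mathscr V\to\Delta^n$, whose range contains $\mathring\Delta^n$, such that $\ell:=\lambda\circ\pi$ is convex. The inverse of a convexifying link on $\Delta^n$ or $\mathring\Delta^n$ is such a map, but $\pi$ need not be injective.

For $\alpha>1$, the *power score* (Basu et al., 1998) is the strictly proper loss
$$\lambda_i(p)=h(p)-\alpha p_i^{\alpha-1},\qquad h(p):=1+(\alpha-1)\sum_jp_j^\alpha .$$
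The case $\alpha=2$ is square loss.

Suppose first that $\alpha\le2$. Then $K:=\{x\ge0:\sum_ix_i^{1/(\alpha-1)}\le1\}$ is convex. Any point of $K$ can be moved along $\mathbb 1$, which spans the kernel of $J$, until the constraint is tight. Hence $\theta(\Delta^n)=-\alpha JK$ is convex. Under the canonical link, (2) reads $\ell_i(v)=f^*(v)-\tilde e_i'v$, which is convex.

Now let $\alpha>1$ be arbitrary and suppose the score is convexifiable. Since $\lambda_j(e_j)=0$, for any $\epsilon>0$ we can choose points $v_j\in\mathscr V$ with $\ell_j(v_j)\le\epsilon$. For nonempty $S\subseteq[n]$, let $v_S$ be the average of the $v_j$ with $j\in S$, and put $h_S:=h(\pi(v_S))$.

If $|S|=m$, then some $k\in S$ has $\pi_k(v_S)\le1/m$. For this $k$, convexity of $\ell_k$ gives
$$m\,h_S-\alpha m^{2-\alpha}\le m\,\ell_k(v_S)\le(m-1)\,\ell_k(v_{S\setminus\{k\}})+\epsilon\le(m-1)\,h_{S\setminus\{k\}}+\epsilon,$$
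where the terms with factor $m-1$ are absent if $m=1$. Start from $S=[n]$, remove one such class at a time, and add the inequalities. Since $h_{[n]}\ge1$ and $\epsilon$ is arbitrary, we obtain
$$\frac1n\sum_{m=1}^nm^{2-\alpha}\ge\frac1\alpha. \tag{14}$$
For $\alpha>2$ the left side decreases to zero as $n$ grows. This establishes a sharp threshold.

**Theorem 7** *The power score of order $\alpha>1$ is convexifiable for every $n$ if and only if $\alpha\le2$. For $\alpha>2$ it is not convexifiable whenever (14) fails, and hence for all large $n$.*

For example, no link makes the cubic score convex on nine or more classes.

### 5.4. Obstructions from Three Classes

We finish with an obstruction that applies to every $n\ge3$. Take $\lambda\in\mathscr P$ and $q^1,q^2,q^3\in\Delta^n$. For $\{i,j,k\}=\{1,2,3\}$ define
$$M^k:=\tfrac12\big(\lambda(q^i)+\lambda(q^j)\big),\qquad\gamma_k:=\inf\{M^k_k-\lambda_k(s):s\in\Delta^n,\ \lambda(s)\le M^k\},$$
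with $\inf\emptyset=\infty$. Then $\gamma_k\ge0$. By compactness of $\Delta^n$, it is lower semicontinuous in $(\lambda,q^1,q^2,q^3)$.

Suppose $\lambda$ is convexifiable, and let $p,q^1,q^2,q^3\in\mathring\Delta^n$ have preimages $v,v_1,v_2,v_3$ under $\pi$. As in Section 3, (F1) gives a matrix $G$ of subgradients at $v$ with $p'G=0$. The remainders $r^j$ at the points $v_j$ satisfy $r^j\ge0$ and $p'r^j=B(p,q^j)$. For $s=\pi(\frac12(v_i+v_j))$, the subgradient inequality and convexity give
$$M^k-\tfrac12(r^i+r^j)\le\lambda(s)\le M^k.$$
So $\gamma_k\le\frac12(r^i_k+r^j_k)$, and therefore
$$p_1\gamma_1+p_2\gamma_2+p_3\gamma_3\le\frac12\sum_{j=1}^3B(p,q^j). \tag{15}$$
By lower semicontinuity, (15) extends to all $p,q^j\in\Delta^n$ with $p_1,p_2,p_3>0$. This necessary condition involves only the loss.

We test it on the power score. Let $p$ be uniform on the first three classes. Let $q^j$ put mass $t$ on class $j$ and mass $\bar t:=(1-t)/2$ on each of the other two. Then
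$$M^k_i=M^k_j=M^k_k-\tfrac\alpha2\big(t^{\alpha-1}-\bar t^{\,\alpha-1}\big).$$
Every $s\in\Delta^n$ has $\min(s_i,s_j)\le\frac12$, so $\lambda_k(s)\le\max(\lambda_i(s),\lambda_j(s))+\alpha2^{1-\alpha}$. Hence
$$\gamma_k\ge\gamma:=\tfrac\alpha2\big(t^{\alpha-1}-\bar t^{\,\alpha-1}\big)-\alpha2^{1-\alpha}.$$
Each of the three regrets $B(p,q^j)$ equals
$$\beta:=\big((\alpha-1)t-\tfrac\alpha3\big)t^{\alpha-1}+2\big((\alpha-1)\bar t-\tfrac\alpha3\big)\bar t^{\,\alpha-1}+3^{1-\alpha}.$$
For $t=2/3$ these formulas give
$$2^{\alpha-1}\big(\gamma-\tfrac32\beta\big)>(4/3)^{\alpha-1}-\alpha-(2/3)^{\alpha-2}.$$
The right side is positive at $\alpha=9$ and increasing thereafter. So (15) fails for every $\alpha\ge9$.

For $t=5/9$ they give
$$\tfrac23\gamma-\tfrac32\beta=\tfrac56(5/9)^{\alpha-1}+O(\alpha2^{-\alpha}),$$
which is positive for large $\alpha$. Fix these $p,q^1,q^2,q^3$, and let
$$\mathscr O:=\Big\{\lambda\in\mathscr P:\ \tfrac13(\gamma_2+\gamma_3)>\tfrac12\sum_jB(p,q^j)\Big\}.$$
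This set is open and contains no convexifiable loss. It contains some power score $\mu$, together with all its positive multiples.

We now place a small copy of $\mu$ near a vertex of an arbitrary loss. For $N>0$ put
$$D_N:=\operatorname{diag}(N,1,\dots,1),\qquad\sigma_N(s):=\frac{D_Ns}{\mathbb 1'D_Ns},\qquad T_N\lambda:=D_N\,(\lambda\circ\sigma_N).$$
Since $q'\,T_N\lambda(s)=(\mathbb 1'D_Nq)\,\sigma_N(q)'\lambda(\sigma_N(s))$, the linear map $T_N$ preserves properness. It is a homeomorphism of $\mathscr P$ with inverse $T_{1/N}$. It also preserves convexifiability, as one sees on replacing $\pi$ by $\sigma_N^{-1}\circ\pi$.

Let $\lambda\in\mathscr P$ be strictly proper and let $\epsilon>0$. Subtracting a constant vector affects neither distances nor convexifiability, so we may assume $\lambda(e_1)=0$. Then $\lambda_1(s)=B(e_1,s)>0$ for $s\ne e_1$. We claim that
$$\nu^N:=T_N\lambda+\epsilon\mu\in\mathscr O\quad\text{for large }N.$$

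If $q_1>0$, then $\sigma_N(q)\to e_1$ as $N\to\infty$, so every coordinate of $T_N\lambda(q)$ after the first tends to zero. The first is nonnegative, and properness gives $q'\,T_N\lambda(q)\le q'\,T_N\lambda(e_1)=0$, so it tends to zero too. Thus $\nu^N\to\epsilon\mu$ at $p,q^1,q^2,q^3$. The regrets and the midpoints $M^k$ of $\nu^N$ therefore converge to those of $\epsilon\mu$.

Fix $k\in\{2,3\}$. Along any sequence $N\to\infty$, let $s^N$ be feasible in the infimum defining $\gamma_k(\nu^N)$, and pass to a subsequence with $s^N\to s$. The constraint on the first coordinate shows that $N\lambda_1(\sigma_N(s^N))$ is bounded, so $\sigma_N(s^N)\to e_1$. It follows that
$$\nu^N_i(s^N)\to\epsilon\mu_i(s)\quad(i\ge2),\qquad\liminf\nu_1^N(s^N)\ge\epsilon\mu_1(s).$$
So $s$ is feasible for $\epsilon\mu$, and $\liminf_N\gamma_k(\nu^N)\ge\gamma_k(\epsilon\mu)$. This proves the claim.

For large $N$, the loss $\lambda+\epsilon T_{1/N}\mu$ therefore lies in the open set $T_{1/N}\mathscr O$, which contains no convexifiable loss. Its distance from $\lambda$ is at most $\epsilon\|\mu\|_\infty$. Since strictly proper losses are dense, we have proved our last result.

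**Theorem 8** *Let $n\ge3$. No power score of order $\alpha\ge9$ is convexifiable. Moreover, the convexifiable losses are nowhere dense in $\mathscr P$.*

Smooth losses with $\mathsf Hf\succ0$ are dense in $\mathscr P$, by the dilation and mollification used in Section 5.2. So there are such losses, uniformly as close to square loss as we like, that no link onto a convex set makes convex.

## 6. Conclusion

The convexity of a proper composite loss can be characterised with no regularity assumptions, and for strictly proper losses it forces a continuously differentiable relationship with the canonical link. For the identity link the characterisation integrates to a comparison of Hessians. With three or more classes, the choice of loss restricts the choice of link severely: a typical loss admits only oblique links locally, and an open dense set of losses admits no convexifying link globally.

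Two questions remain. Our rigid losses come from a category argument, and we have no explicit example. We also do not know the exact set of convexifiable power scores for a fixed $n\ge3$. For three classes, the orders strictly between $2$ and $9$ are undecided.

## References

Basu, A., Harris, I. R., Hjort, N. L., and Jones, M. C. Robust and efficient estimation by minimising a density power divergence. *Biometrika*, 85, 1998.

Bauschke, H. H. and Borwein, J. M. Joint and separate convexity of the Bregman distance. In *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*. Elsevier, 2001.

Blondel, M., Martins, A. F. T., and Niculae, V. Learning with Fenchel–Young losses. *JMLR*, 21, 2020.

Buja, A., Stuetzle, W., and Shen, Y. Loss functions for binary class probability estimation and classification: Structure and applications. Technical report, University of Pennsylvania, 2005.

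Kamalaruban, P., Williamson, R. C., and Zhang, X. Exp-concavity of proper composite losses. In *COLT*, 2015.

Lam, K., Walder, C., Penev, S., and Nock, R. LegendreTron: Uprising proper multiclass loss learning. In *ICML*, 2023.

Okoroafor, P. Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856, 2026.

Reid, M. D. and Williamson, R. C. Composite binary losses. *JMLR*, 11, 2010.

Reid, M. D., Williamson, R. C., and Sun, P. The convexity and design of composite multiclass losses. In *ICML*, 2012. arXiv:1206.4663.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Savage, L. J. Elicitation of personal probabilities and expectations. *JASA*, 66, 1971.

Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

Shephard, G. C. Decomposable convex polyhedra. *Mathematika*, 10, 1963.

Williamson, R. C., Vernet, E., and Reid, M. D. Composite multiclass losses. *JMLR*, 17(222), 2016.
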